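# Exactly Gauge Equivariant Regular Non-linearities

Claude

*Autonomous unpublished manuscript*

### Point-wise activations with the optimal number of samples

## Abstract

Gauge equivariant networks often apply an activation by reading a feature as a band-limited signal on the circle and sampling it on a grid of $N$ points. De Haan, Weiler, Cohen and Welling proved that the equivariance error of this layer is $O(1/N)$. We reduce the error to zero at finite $N$, for every activation, by letting the sample positions and weights depend on the feature. For band limit $B$, our $N$ samples integrate all frequencies up to $N-B$ exactly, which is optimal among continuous equivariant sampling rules. For Lipschitz activations, the layer converges to the ideal unsampled non-linearity and has a Lipschitz constant bounded independently of $N$. We also determine the least number of samples for every feature type of $\mathrm{SO}(2)$.

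## 1 Introduction

Anisotropic convolutions on a mesh require a reference direction, or gauge, at each vertex. The Gauge Equivariant Mesh CNN (GEM-CNN) of de Haan et al. (2021) makes the convolution independent of this choice by using features that transform under representations of $\mathrm{SO}(2)$.

Its non-linearity, however, does depend on the gauge. The *RegularNonlinearity* evaluates a signal $x$ of band limit $B$ at $N$ equispaced angles, applies an $L$-Lipschitz activation and returns the Fourier modes up to order $B'$. Theorem G.1 of that paper bounds the equivariance error by

$$
\frac{4\pi L}{N}\Big(\big(2B'+\tfrac12\big)\|\partial x\|_1+B'(B'+1)\|x\|_1\Big),\tag{1}
$$

where $\partial x$ is the derivative and $\|\cdot\|_1$ is the $\ell^1$ norm of the real Fourier coefficients.

No sharper analysis of this layer can replace Eq. 1 by zero. For the ReLU and the input $\cos(\theta-g)$, the scalar output is $\frac1N\sum_j\max(\cos(\theta_j-g),0)$. Its slope in $g$ has jumps, all upward, so it is not constant. Rotating the grid along with the input is a natural remedy, but we will see that for $B\ge2$ a rigid grid cannot follow the input continuously.

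We therefore propose the *adaptive regular non-linearity*, in which the grid is allowed to deform. Its samples are eigenvalues of an explicit unitary matrix built from the feature. The layer is exactly equivariant, stable and consistent with the unsampled non-linearity. It needs $B-1$ more samples than a fixed grid that integrates the same frequencies, and we prove that this overhead is necessary. In particular, exact equivariance changes the Nyquist count from $2B+1$ to $3B$.

Sec. 2 describes the method. Secs. 3 and 4 present its guarantees, which are stated formally and proven in the appendices.

## 2 Non-linearities with Moving Samples

We write points of the circle as $z=e^{i\theta}$ and denote the uniform probability measure by $\sigma$. Let $T_B$, with $B\ge1$, be the space of real trigonometric polynomials of degree at most $B$. A feature made of $U$ copies of $\rho_0\oplus\dots\oplus\rho_B$, where $\rho_m$ is the irrep of frequency $m$, is a signal $x=(x_1,\dots,x_U)\in T_B^U$.

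We use the norm $\|x\|^2=\int|x|^2d\sigma$, with $|\cdot|$ Euclidean. The mean of $x$ is $x^\circ$, and $\tilde x=x-x^\circ$. A gauge transformation acts by $(g\cdot x)(\theta)=x(\theta-g)$, and the reflection acts by $\theta\mapsto-\theta$. Both act on measures by push-forward.

Given an activation $f:\mathbb R^U\to\mathbb R$ and a real measure $\mu$, define the output $\Phi_f(x;\mu)\in T_{B'}$ by

$$
\int p\,\Phi_f(x;\mu)\,d\sigma=\int p(\theta)\,f(x(\theta))\,d\mu(\theta)\qquad\text{for all }p\in T_{B'}.\tag{2}
$$

The uniform measure on the $N$-point grid gives the RegularNonlinearity. That layer treats the copies separately, which is the case $U=1$. Larger $U$ covers activations that mix copies, such as gates and point-wise MLPs. Taking $\mu=\sigma$ gives the *ideal* layer $\Phi_f^\infty$. A change of variables shows that, for rotations and reflections alike,

$$
\Phi_f(g\cdot x;\,g\cdot\mu)=g\cdot\Phi_f(x;\mu).\tag{3}
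$$

We say that $\mu$ has *degree* $n$ if it has mass one and $\int z^kd\mu=0$ for $1\le|k|\le n$. The $N$-point grid has degree $N-1$. Our aim is a rule $x\mapsto\mu_x$, independent of $f$, with few atoms, high degree and $\mu_{g\cdot x}=g\cdot\mu_x$ for non-constant $x$.

The fixed grid is the spectrum of a cyclic shift, and we deform the grid by deforming this matrix. For $u\in\mathbb C$, put $t=\frac\pi2\min(|u|,1)$ and

$$
Q(u)=\begin{pmatrix}\alpha&\beta\\ \beta&-\bar\alpha\end{pmatrix},\qquad \alpha=\frac{u}{|u|}\sin t,\quad\beta=\cos t,
$$

with $\alpha=0$ when $u=0$. Let $e_0,\dots,e_M$ be the standard basis of $\mathbb C^{M+1}$. Let $Q_k(u)$ act as $Q(u)$ on $(e_{k-1},e_k)$ and fix the other basis vectors. For $v\in\mathbb C^M$, define a unitary matrix and a probability measure by

$$
H(v)=Q_1(v_1)\cdots Q_M(v_M),\qquad \nu_v=\sum_\lambda|P_\lambda e_0|^2\,\delta_\lambda,\tag{4}
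$$

where $P_\lambda$ is the eigenprojection of $H(v)$ for the eigenvalue $\lambda$.

Algorithm 1 uses this construction twice. The first use turns the input frequencies $1,\dots,B$ into $B$ consecutive high frequencies without changing the norm. The second turns those into samples.

> **Algorithm 1: Adaptive regular non-linearity**
>
> **Input:** a non-constant $x\in T_B^U$, a degree $n\ge\max(B,B')$, and $N=n+UB$.
>
> 1. For $r=1,\dots,U$, let $a^r\in\mathbb C^B$ have entries $a^r_m=\int x_rz^md\sigma$.
> 2. Set $\gamma^r=|a^r|\;H\big(\sqrt B\,a^r/|a^r|\big)^{\,n+rB}e_0$, or $\gamma^r=0$ if $a^r=0$.
> 3. Define $c\in\mathbb C^N$ by $c_1=\dots=c_n=0$ and $c_{n+rB-j}=\gamma^r_j$ for $0\le j<B$.
> 4. Set $v(x)=\sqrt{UB}\,c/|c|$ and $\mu_x=\nu_{v(x)}$.
>
> **Output:** $\Phi_f(x):=\Phi_f(x;\mu_x)$.

For constant $x$ we let $\mu_x$ be the $N$-point grid. The output is then the constant $f(x)$.

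## 3 Gauge Equivariance & Sample Count

The measure $\mu_x$ has at most $N$ atoms and degree $n$. For every activation $f$, every feature $x$ and every $g\in\mathrm O(2)$, we have

$$
\Phi_f(g\cdot x)=g\cdot\Phi_f(x).\tag{5}
$$

This is Theorem B.1. Hence any composition of GEM convolutions and adaptive regular non-linearities is exactly gauge equivariant, whatever its depth.

### 3.1 Sampling Constraint

Equivariance and continuity together restrict the number of samples. Consider a general type $\rho_{m_1}\oplus\dots\oplus\rho_{m_D}$ with all $m_j\ge1$, and let $d_q$ count the indices $j$ with $q\mid m_j$. Theorem C.1 shows that the least number of atoms of a continuous equivariant rule of degree $n$ on the non-zero features is

$$
N_{\min}=\max_{q:\;d_q\ge1}\;q\big(\lfloor n/q\rfloor+d_q\big).\tag{6}
$$

For $U$ copies of $\rho_1\oplus\dots\oplus\rho_B$ we have $d_q=U\lfloor B/q\rfloor$. The maximum is attained at $q=1$ and equals $n+UB$, so Algorithm 1 is optimal. A rigid grid has degree $N-1$ and is therefore ruled out whenever $UB\ge2$.

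### 3.2 The Equivariant Nyquist Count

One might hope to save samples by requiring equivariance and continuity only of the output. Theorem C.2 excludes this when $B'\ge B$. Suppose a rule gives a continuous equivariant layer for the ReLU with every bias, and reproduces the ideal layer for polynomial activations of degree at most $d$. Then

$$
N\ge(d+U)B+B',\tag{7}
$$

and Algorithm 1 attains equality. For $U=d=1$ and $B'=B$, the count is $3B$.

## 4 Accuracy & Stability

Exact equivariance is only useful if the layer still computes the intended function. For an $L$-Lipschitz activation, Theorem D.1 gives

$$
\|\Phi_f(x)-\Phi^\infty_f(x)\|\le\frac{\pi L}{n+1}\big(\|x'\|+B'\|\tilde x\|\big).\tag{8}
$$

If the activation is also convex, as the ReLU is, then

$$
\|\Phi_f(x)-\Phi^\infty_f(x)\|\le\pi^3L\Big(\frac{B+B'}{n+1}\Big)^2\|\tilde x\|.\tag{9}
$$

To compare with Eq. 1, take $U=1$, so that $n+1\ge N/2$. We have $\|p\|_1\le\sqrt{4B'+1}\,\|p\|$ on $T_{B'}$, as well as $\sqrt2\|x'\|\le\|\partial x\|_1$ and $\sqrt2\|\tilde x\|\le\|x\|_1$. Thus Eq. 8 implies

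$$
\|\Phi_f(x)-\Phi_f^\infty(x)\|_1\le\frac{2\pi L}{N}\sqrt{2B'+\tfrac12}\,\big(\|\partial x\|_1+B'\|x\|_1\big).
$$

With the same $N$, the equivariance error has vanished, and the distance to the ideal layer is below the bound in Eq. 1.

Input-dependent samples could also make a layer oscillate more and more as $N$ grows. This does not happen here. For all features $x,y$, including symmetric and constant ones, Theorem E.1 gives

$$
\|\Phi_f(x)-\Phi_f(y)\|\le 422\,U^2B^2(B+B')^2\,L\,\|x-y\|.\tag{10}
$$

We have not optimized the dependence on $U$, $B$ and $B'$.

## 5 Related Work

Norm and gated non-linearities are exactly equivariant, but do not approximate a point-wise activation (see Weiler & Cesa, 2019). Fourier-sampled activations were used on the circle by de Haan et al. (2021) and on the sphere by Poulenard & Guibas (2021). Franzen & Wand (2021) showed that a sufficiently fine fixed grid is exact for polynomial activations. Other activations must then be replaced by polynomials, or else remain approximately equivariant.

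The idea of moving the samples with the input is due to earlier work, including Chaman & Dokmanić (2021) for discrete shifts. Closest to our method, Inal & Cesa (2024) predict a sampling matrix with an equivariant network and obtain exact equivariance for any number of samples. Their matrix is not constrained to come from a quadrature rule, so their layer need not approximate $\Phi_f^\infty$.

Dym et al. (2024) prove topological obstructions to continuous canonicalization and restore continuity with weighted frames. Applying their partition of unity directly to our problem uses one rotated grid per irrep, hence at least $UB(n+1)$ samples for degree $n$. Our count $n+UB$ replaces this product by a sum and is optimal.

Several of our tools are classical. The factorization in Eq. 4, its behaviour under rotations and its link to quadrature belong to the theory of orthogonal polynomials on the circle (Gragg, 1993; Simon, 2005). Peherstorfer (2011) describes the positive rules of a given degree. The fixed-point dimension criterion for maps between representation spheres, which underlies App. C, is known (Błaszczyk et al., 2017). App. D uses standard quadrature arguments, and App. E uses the divided-difference method of Birman & Solomyak (2003). Our contributions are the equivariant selection of a rule at the optimal size, its stability uniformly in $N$, and the matching lower bounds.

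## 6 Examples

For $U=B=1$, Algorithm 1 returns the regular $N$-gon with a vertex at the maximum of $x$.

For $U=1$, $B=2$ and $N=6$, it returns the regular hexagon through $e^{ig}$ for both $\cos(\theta-g)$ and $\cos2(\theta-g)$. For mixtures of the two frequencies the hexagon generally deforms. Where $c_6=0$, it becomes a regular pentagon.

Table 1 lists the sample counts for the two architectures of de Haan et al. (2021).

| Architecture | $B=B'$ | Fixed grid (approximately equivariant) | Algorithm 1 (exactly equivariant) |
|---|---|---|---|
| Shape correspondence | 2 | 5 | 6 |
| Embedded MNIST | 3 | 7 | 9 |

*Table 1: Samples per copy at degree $n=2B$.*

## 7 Conclusions

Point-wise activations on $\mathrm{SO}(2)$ features can be made exactly gauge equivariant with finitely many samples, while remaining stable and convergent to the ideal layer. The price is exactly $UB-1$ samples beyond a fixed grid of the same degree.

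Our optimality results concern the number of samples. Algorithm 1 also diagonalizes a matrix of size $N+1$ for each feature, which costs more than a discrete Fourier transform, and we have not evaluated it in training.

## A Unitary Matrices & Spectral Measures

Inner products are conjugate-linear in the first argument, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms. By Eq. 4,

$$
\int z^s\,d\nu_v=\langle e_0,H(v)^se_0\rangle\qquad(s\in\mathbb Z).\tag{11}
$$

Call $v\in\mathbb C^M$ *saturated* if $\max_k|v_k|\ge1$. Rotations act on $\mathbb C^M$ by $(g\cdot v)_k=e^{ikg}v_k$.

**Lemma A.1.** *Let $v\in\mathbb C^M$ be saturated and let $s\in\mathbb Z$.*

1. *$H(v)^se_0\in\operatorname{span}(e_0,\dots,e_{M-1})$, and $\nu_v$ has at most $M$ atoms.*
2. *If $v_1=\dots=v_n=0$, then $\nu_v$ has degree $n$.*
3. *$\langle e_j,H(g\cdot v)^se_0\rangle=e^{i(s-j)g}\langle e_j,H(v)^se_0\rangle$ and $H(\bar v)=\overline{H(v)}$. In particular, $\nu_{g\cdot v}=g\cdot\nu_v$, and $\nu_{\bar v}$ is the reflection of $\nu_v$.*
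4. *For any $v'\in\mathbb C^M$,*
$$\|H(v)-H(v')\|_{\rm op}\le\frac\pi2\sum_k|v_k-v'_k|,\qquad \|H(v)-H(v')\|_{\rm tr}\le\pi\sum_k|v_k-v'_k|.$$

*Proof.* (1) Choose $k$ with $|v_k|\ge1$. Then $Q(v_k)$ is diagonal, so $S=\operatorname{span}(e_0,\dots,e_{k-1})$ is invariant under every factor of $H(v)$. This space contains $e_0$ and has dimension at most $M$.

(2) For $1\le j\le n$, the factors $Q_l$ with $l>j$ fix $e_{j-1}$. The factor $Q_j(0)$ sends it to $e_j$, which the remaining factors fix. Hence $H(v)^je_0=e_j$, and Eq. 11 applies.

(3) Put $\omega=e^{ig}$ and, for $0\le l\le M$,

$$
E_l=\operatorname{diag}(\omega,\dots,\omega^l,\,1,\,\omega^{l+1},\dots,\omega^M).
$$

The matrices $E_{l-1}$ and $E_l$ agree outside the block $(e_{l-1},e_l)$. On that block they are $\operatorname{diag}(1,\omega^l)$ and $\operatorname{diag}(\omega^l,1)$. Therefore

$$
Q_l(\omega^lv_l)=E_{l-1}^{-1}Q_l(v_l)E_l,\qquad\text{so}\qquad H(g\cdot v)=E_0^{-1}H(v)E_M .
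$$

On the invariant space $S$ we have $E_M=\omega E_0$. Thus $H(g\cdot v)^se_0=\omega^sE_0^{-1}H(v)^se_0$, which is the first identity. The second follows from $Q(\bar u)=\overline{Q(u)}$. The claims about measures follow from Eq. 11, since moments determine a measure on the circle.

(4) The map $u\mapsto(\alpha,\beta)$ projects onto the unit disc, scales by $\pi/2$ and applies the exponential map of the unit sphere in $\mathbb C\times\mathbb R$ at $(0,1)$. It is therefore $\frac\pi2$-Lipschitz. Both singular values of $Q(u)-Q(u')$ equal $|(\alpha,\beta)-(\alpha',\beta')|$. Now replace the unitary factors one at a time. ∎

## B Equivariance

**Theorem B.1.** *Let $n\ge\max(B,B')$ and $N=n+UB$. For every $x\in T_B^U$, Algorithm 1 gives a probability measure $\mu_x$ of degree $n$ with at most $N$ atoms. For every $f:\mathbb R^U\to\mathbb R$ and $g\in\mathrm O(2)$, we have $\Phi_f(g\cdot x)=g\cdot\Phi_f(x)$.*

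*Proof.* For constant $x$, both the input and the output are fixed by $\mathrm O(2)$. So let $x$ be non-constant.

The vectors $\sqrt B\,a^r/|a^r|$ are saturated. By Lemma A.1(1), the last coordinate $\gamma^r_B$ vanishes. Step 3 therefore discards nothing, and

$$|c|^2=\sum_r|\gamma^r|^2=\sum_r|a^r|^2>0 .$$

As $c$ has at most $UB$ non-zero entries, $v(x)$ is saturated. Parts (1) and (2) of the lemma give the number of atoms and the degree.

A rotation by $g$ multiplies $a^r_m$ by $e^{img}$. By part (3), it multiplies $\gamma^r_j$ by $e^{i(n+rB-j)g}$, and hence $c_k$ by $e^{ikg}$. Thus $v(g\cdot x)=g\cdot v(x)$, and part (3) gives $\mu_{g\cdot x}=g\cdot\mu_x$. The reflection conjugates $a^r$, $\gamma^r$ and $v(x)$, so it reflects $\mu_x$. In both cases Eq. 3 completes the proof. ∎

## C Deriving & Solving the Sampling Constraint

We use the following theorem of Dold (1983). If a cyclic group of prime order acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

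### C.1 Arbitrary feature types

Identify $\rho_{m_1}\oplus\dots\oplus\rho_{m_D}$ with $V=\mathbb C^D$, where $g$ multiplies the coordinate $a_j$ by $e^{im_jg}$. A rule $a\mapsto\mu_a$ on $V\setminus\{0\}$ is called *continuous* if all its moments are continuous.

**Theorem C.1.** *Let $n\ge0$. A continuous $\mathrm{SO}(2)$-equivariant rule of real measures of degree $n$ with at most $N$ atoms exists on $V\setminus\{0\}$ if and only if*

$$
\lfloor N/q\rfloor-\lfloor n/q\rfloor\ge d_q\quad\text{whenever }d_q\ge1 .\tag{12}
$$

*In that case the weights can be chosen non-negative.*

*Proof.* Let $W_q\subset\mathbb C^N$ be spanned by the coordinates $k$ with $n<k\le N$ and $q\mid k$. For $N>n$, its complex dimension is the left side of Eq. 12.

*Necessity.* The moments of orders $1,\dots,N$ of $\mu_a$ cannot all vanish. Otherwise the Vandermonde system for its at most $N$ distinct nodes would force all weights to be zero, although they sum to one. So $N>n$, and the vector of these moments defines a continuous equivariant map $V\setminus\{0\}\to W_1\setminus\{0\}$.

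Let $V_q\subset V$ be the subspace fixed by the rotation through $2\pi/q$. It has complex dimension $d_q$, and by equivariance its non-zero vectors are mapped into $W_q$. After normalization we obtain an equivariant map between the unit spheres of $V_q$ and $W_q$. A rotation group of prime order larger than $N$ and all $m_j$ acts freely on both spheres. Dold's theorem gives Eq. 12.

*Sufficiency.* The case $q=1$ of Eq. 12 gives $N>n$. We first construct an equivariant map $c:V\to W_1$ with no zero on the unit sphere.

For each non-empty $I\subset\{1,\dots,D\}$, let $q_I=\gcd(m_j:j\in I)$. For each multiple $k$ of $q_I$ in $(n,N]$, choose integers $l_j$ with $k=\sum_{j\in I}l_jm_j$. Consider the map $V\to W_1$ whose only non-zero coordinate is

$$
c_k(a)=\prod_{l_j>0}a_j^{\,l_j}\prod_{l_j<0}\bar a_j^{\,-l_j}.
$$

It is equivariant. Let $\mathcal P$ be the complex span of these finitely many maps.

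The unit vectors with support exactly $I$ form a manifold $X_I$ of real dimension $2|I|-1$. For $a\in X_I$, evaluation at $a$ maps $\mathcal P$ into $W_{q_I}$ by equivariance. It is onto, because the monomials chosen for $I$ do not vanish at $a$. Hence

$$\{(a,c)\in X_I\times\mathcal P:\ c(a)=0\}$$

is a submanifold of real codimension $2\dim_{\mathbb C} W_{q_I}\ge2d_{q_I}\ge2|I|$. Its dimension is less than that of $\mathcal P$, so its projection to $\mathcal P$ has measure zero. There are finitely many $I$, so some $c\in\mathcal P$ has no zero on the unit sphere.

Let $v(a)$ be $c(a/|a|)$ divided by the largest modulus of its entries. By Lemma A.1 and Eq. 11, the rule $\mu_a=\nu_{v(a)}$ has all the required properties. ∎

### C.2 Constraints on the output alone

By a *biased ReLU* we mean an activation $f(t)=\max(t_r-b,0)$ with $1\le r\le U$ and $b\in\mathbb R$.

**Lemma C.1.** *Let $B'\ge B$, let $x\in T_B^U$ be non-constant and let $\nu$ be a finitely supported real measure. If $\Phi_f(x;\nu)=0$ for every biased ReLU, then $\nu=0$.*

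*Proof.* Choose a non-constant $x_r$. For each $p\in T_{B'}$, the piecewise linear function

$$b\mapsto\sum_\theta\nu(\{\theta\})\,p(\theta)\max(x_r(\theta)-b,0)$$

vanishes identically. So does its jump in slope at each $b$, which is $\sum_{x_r(\theta)=b}\nu(\{\theta\})p(\theta)$. A level set of $x_r$ has at most $2B$ points, and $T_{B'}$ interpolates arbitrary values on it. Hence every weight is zero. ∎

**Theorem C.2.** *Let $B'\ge B$ and $d\ge0$. Assign to each $x\in T_B^U$ a real measure $\mu_x$ with at most $N$ atoms, with total variation locally bounded in $x$. Suppose that $x\mapsto\Phi_f(x;\mu_x)$*

1. *is continuous and $\mathrm{SO}(2)$-equivariant for every biased ReLU $f$, and*
2. *equals $\Phi_f^\infty$ for every polynomial $f$ of degree at most $d$.*

*Then $N\ge(d+U)B+B'$. Algorithm 1 with $n=dB+B'$ satisfies the hypotheses and attains equality.*

For non-negative weights the bound on total variation is automatic, since condition 2 forces mass one.

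*Proof.* Let $x$ be non-constant. By condition 1 and Eq. 3, Lemma C.1 applies to the signal $g\cdot x$ and the measure $\mu_{g\cdot x}-g\cdot\mu_x$. So the rule itself is equivariant.

Next, let $x^{(l)}\to x$. Every subsequence has a further subsequence along which the nodes and weights converge, giving a measure $\mu$ with at most $N$ atoms. Condition 1 implies $\Phi_f(x;\mu)=\Phi_f(x;\mu_x)$ for every biased ReLU, so $\mu=\mu_x$ by Lemma C.1. The rule is therefore continuous at $x$.

Now suppose that $x_1$ has degree exactly $B$. For $K\ge B$ we claim that

$$T_K+x_1T_K=T_{K+B}.$$

After complexifying, the product $x_1z^{K+l-B}$ with $1\le l\le B$ has highest exponent $K+l$ and no exponent below $-K$. Induction on $l$ yields $z^{K+1},\dots,z^{K+B}$, and conjugation yields the negative powers. This proves the claim.

It follows that the products $x_1^jp$ with $0\le j\le d$ and $p\in T_{B'}$ span $T_{dB+B'}$. By condition 2, $\mu_x$ has degree $n=dB+B'$. Such $x$ are dense, so by continuity the same holds for all non-constant $x$. Theorem C.1 with $q=1$, applied to the signals of mean zero, gives $N\ge n+UB$.

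Algorithm 1 satisfies condition 1 by Theorems B.1 and E.1. It satisfies condition 2 because the integrand in Eq. 2 then has degree at most $n$. ∎

## D Error Bounds on the Adaptive Regular Non-linearity

We need two classical families of polynomials.

First, for every arc $I$ there are Selberg polynomials $S^\pm\in T_n$ with $S^-\le 1_I\le S^+$ and $\int S^\pm d\sigma=\sigma(I)\pm\frac1{n+1}$ (Montgomery, 1994, Ch. 1).

Second, the Fejér–Korovkin kernel $J\in T_n$ is non-negative and satisfies $\int J\,d\sigma=1$ and $\int J\cos\theta\,d\sigma=\cos\frac{\pi}{n+2}$ (Korovkin, 1960). By Cauchy–Schwarz, and since $|\theta|\le\frac\pi2|1-z|$ on $[-\pi,\pi]$,

$$
\int|1-z|\,J\,d\sigma\le\frac{\pi}{n+1},\qquad\int|\theta|\,J\,d\sigma\le\frac{\pi^2}{2(n+1)}.\tag{13}
$$

**Lemma D.1.** *Let $\mu$ be a probability measure of degree $n$. For real $\psi$ that is Lipschitz or $C^2$, respectively,*

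$$
\Big|\int\psi\,d(\mu-\sigma)\Big|\le\frac{\pi}{n+1}\int|\psi'|\,d\sigma,\qquad
\Big|\int\psi\,d(\mu-\sigma)\Big|\le\frac{\pi^3}{2(n+1)^2}\int|\psi''|\,d\sigma .
$$

*Proof.* Integrating $S^\pm$ against $\mu$ gives $|\mu(I)-\sigma(I)|\le\frac1{n+1}$. So $G(\theta)=(\mu-\sigma)([0,\theta])$ stays within $\frac1{2(n+1)}$ of some constant $G_0$. The first bound follows from

$$\int\psi\,d(\mu-\sigma)=-\int_0^{2\pi}\psi'(\theta)\,(G(\theta)-G_0)\,d\theta .$$

Subtracting $\psi*J\in T_n$ from $\psi$ leaves the left side unchanged. By Eq. 13,

$$\int|\psi'-\psi'*J|\,d\sigma\le\frac{\pi^2}{2(n+1)}\int|\psi''|\,d\sigma,$$

so the first bound implies the second. ∎

**Theorem D.1.** *If $f$ is $L$-Lipschitz, the layer of Algorithm 1 satisfies Eq. 8. If $f$ is also convex, it satisfies Eq. 9.*

*Proof.* Put $h=f(x)-f(x^\circ)$, so that $|h|\le L|\tilde x|$ and $|h'|\le L|x'|$ almost everywhere. As $n\ge B'$,

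$$
\|\Phi_f(x)-\Phi_f^\infty(x)\|=\sup_{p\in T_{B'},\,\|p\|=1}\Big|\int ph\,d(\mu_x-\sigma)\Big|.
$$

Cauchy–Schwarz gives $\int|(ph)'|\,d\sigma\le L(\|x'\|+B'\|\tilde x\|)$. Lemma D.1 now proves Eq. 8.

For convex $f$ we may assume that $f$ is smooth, since mollification converges uniformly and preserves convexity and the Lipschitz bound. The chain rule gives $h''\ge-L|x''|$, hence $|h''|\le h''+2L|x''|$. Multiplying by $|p|$ and integrating by parts,

$$
\int|p\,h''|\,d\sigma\le\|p'\|\,\|h'\|+2L\|x''\|.
$$

Therefore

$$
\begin{aligned}
\int|(ph)''|\,d\sigma&\le\|p''\|\|h\|+3\|p'\|\|h'\|+2L\|x''\|\\
&\le L\,(B'^2+3BB'+2B^2)\,\|\tilde x\|\;\le\;2L(B+B')^2\|\tilde x\|.
\end{aligned}
$$

The second bound of Lemma D.1 proves Eq. 9. ∎

## E Stability

Step 2 of Algorithm 1 takes matrix powers as large as $N$, which can amplify a perturbation by that factor. The next lemma shows that passing to the spectral measure gains a compensating factor $1/(n+1)$.

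**Lemma E.1.** *Let $H,H'$ be unitary matrices of equal size whose spectral measures $\mu,\mu'$ at $e_0$ both have degree $n$. For every real Lipschitz $\psi$,*

$$
\Big|\int\psi\,d(\mu-\mu')\Big|\le\frac{14}{n+1}\,\|\psi'\|_\infty\,\|H-H'\|_{\rm tr}.
$$

*Proof.* With respect to the chordal distance $|z-\zeta|$, the function $\psi$ is $\ell$-Lipschitz for $\ell=\frac\pi2\|\psi'\|_\infty$. We may replace $\psi$ by $h=\psi-\psi*J$ in the integral. This function is $2\ell$-Lipschitz for the chordal distance, and $\|h\|_\infty\le\pi\ell/(n+1)$ by Eq. 13.

Write $\mu=\sum_jw_j\delta_{\lambda_j}$ and $e_0=\sum_j\sqrt{w_j}\,\xi_j$, with orthonormal $\xi_j$ satisfying $H\xi_j=\lambda_j\xi_j$. Define $w'_l,\lambda'_l,\xi'_l$ likewise. For a kernel $\kappa(z,\zeta)$, let $[\kappa]$ be the matrix with entries $\sqrt{w_jw'_l}\,\kappa(\lambda_j,\lambda'_l)$. Take

$$\kappa(z,\zeta)=\frac{h(z)-h(\zeta)}{z-\zeta},\qquad\kappa(z,z)=0 .$$

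Then

$$
\begin{aligned}
\int h\,d(\mu-\mu')&=\sum_{j,l}\sqrt{w_jw'_l}\,\big(h(\lambda_j)-h(\lambda'_l)\big)\langle\xi_j,\xi'_l\rangle\\
&=\sum_{j,l}[\kappa]_{jl}\,\langle\xi_j,(H-H')\xi'_l\rangle .
\end{aligned}
$$

By trace duality, the modulus is at most $\|[\kappa]\|_{\rm op}\|H-H'\|_{\rm tr}$. It remains to bound $\|[\kappa]\|_{\rm op}$.

For $|s|=1$, let

$$
F(s)=\frac{|1+s+\dots+s^n|^2}{(n+1)^2}=\sum_{|k|\le n}b_ks^k .
$$

Here $b_k\ge0$, $\sum_kb_k=1$ and $b_0=\frac1{n+1}$. With $s=z/\zeta$, we split

$$
\kappa=\kappa F(s)-\big(h(z)-h(\zeta)\big)\,\zeta^{-1}R(s),\qquad R(s)=\sum_{|k|\le n}b_k\frac{1-s^k}{1-s}.
$$

The function $R$ is a Laurent polynomial, so the identity also holds at $z=\zeta$.

The first term is bounded in modulus by $2\ell F(z/\zeta)$. Integrating $F(z/\zeta)$ against $\mu$ in $z$, or against $\mu'$ in $\zeta$, gives $b_0$. The Schur test thus yields

$$\|[\kappa F]\|_{\rm op}\le\frac{2\ell}{n+1}.$$

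For the second term, each quotient $(1-s^k)/(1-s)$ is, up to sign, a sum of at most $n$ consecutive powers $z^m\zeta^{-m}$. For such a range of $m$, the vectors $(\sqrt{w_j}\lambda_j^m)_j$ are orthonormal, because $\mu$ has degree $n$. The same holds for $\mu'$. The matrix of each quotient therefore has operator norm at most one, and so $\|[R]\|_{\rm op}\le1$. Multiplication by a function of $z$ or of $\zeta$ acts by a diagonal matrix. The second term thus has norm at most $2\|h\|_\infty$.

Altogether,

$$
\|[\kappa]\|_{\rm op}\le\frac{(2+2\pi)\ell}{n+1}=\frac{\pi(1+\pi)}{n+1}\|\psi'\|_\infty\le\frac{14}{n+1}\|\psi'\|_\infty .\qquad∎
$$

**Theorem E.1.** *If $f$ is $L$-Lipschitz, the layer of Algorithm 1 satisfies Eq. 10 for all $x,y\in T_B^U$ and every $n\ge\max(B,B')$.*

*Proof.* The case of two constant signals is immediate. Otherwise, by symmetry, assume that $y$ is non-constant. Let $p\in T_{B'}$ have norm one, and put $\psi=p\,(f(x)-f(x^\circ))$. Then

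$$
\int p\,\big(\Phi_f(x)-\Phi_f(y)\big)\,d\sigma=\int p\,\big(f(x)-f(y)\big)\,d\mu_y+\int\psi\,d(\mu_x-\mu_y).\tag{14}
$$

Split a polynomial in $T_n$ into its negative and non-negative frequencies. Each part has the same norm in $L^2(\mu_y)$ as in $L^2(\sigma)$. The $L^2(\mu_y)$ norm of the polynomial is therefore at most $\sqrt2$ times its $L^2(\sigma)$ norm. By Cauchy–Schwarz, the first term of Eq. 14 is at most $2L\|x-y\|$ in modulus.

If $x$ is constant, then $\psi=0$ and we are done. So let $x$ be non-constant.

For unit vectors $\eta,\eta'\in\mathbb C^B$ and $0\le s\le N$, Lemma A.1(4) gives

$$
\big|H(\sqrt B\eta)^se_0-H(\sqrt B\eta')^se_0\big|\le\Lambda|\eta-\eta'|,\qquad\Lambda=\tfrac\pi2NB\ge1 .
$$

For any two unit vectors and $t,t'\ge0$, we have $|t\eta-t'\eta'|^2=(t-t')^2+tt'|\eta-\eta'|^2$. Applying this in both the domain and the range shows that $a^r\mapsto\gamma^r$ is $\Lambda$-Lipschitz on $\mathbb C^B$. Hence the map $a=(a^1,\dots,a^U)\mapsto c$ is $\Lambda$-Lipschitz. It is also positively homogeneous and preserves norms.

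Since $\|\tilde x\|^2=2|a(x)|^2$, we have

$$
\Big|\frac{a(x)}{|a(x)|}-\frac{a(y)}{|a(y)|}\Big|\le\frac{2\|x-y\|}{\|\tilde x\|}.
$$

The vector $v(x)-v(y)$ has at most $UB$ non-zero entries. Using Lemma A.1(4) again,

$$
\|H(v(x))-H(v(y))\|_{\rm tr}\le\pi\,UB\,\Lambda\,\frac{2\|x-y\|}{\|\tilde x\|}\le10\,UB^2N\,\frac{\|x-y\|}{\|\tilde x\|}.
$$

Cauchy–Schwarz on the Fourier coefficients gives

$$
\begin{aligned}
\|\psi'\|_\infty&\le L\big(\|p'\|_\infty\|\tilde x\|_\infty+\|p\|_\infty\|x'\|_\infty\big)\\
&\le L(B+B')\sqrt{2B(2B'+1)}\,\|\tilde x\|\;\le\;\tfrac32L(B+B')^2\|\tilde x\| .
\end{aligned}
$$

Finally, $n\ge B$ implies $N/(n+1)\le2U$. By Lemma E.1, the second term of Eq. 14 is at most

$$420\,U^2B^2(B+B')^2L\,\|x-y\|$$

in modulus. Adding the first term and taking the supremum over $p$ proves Eq. 10. ∎
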